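# A DICHOTOMY FOR ABSOLUTE P-OPTIMALITY OF CONSTRAINT EXPRESSIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a finite set ψ of relations over a finite domain, and attach a rational quota to each relation. We ask whether a given ψ-formula has an assignment that satisfies more clauses than the sum of their quotas. Special cases are improving on the all-zero assignment and exceeding a fixed rational fraction of the clauses.

We classify all these problems. Either a linear program of polynomial size decides the question, and an assignment above the quota is found in polynomial time whenever one exists. Or it is NP-hard to distinguish formulas whose quota cannot be exceeded from formulas whose quota can be exceeded by a constant fraction of all clauses.

Lieberherr and Vavasis proved hardness of improving on the all-zero assignment for NP-equivalent Boolean ψ closed under renaming, by a Turing reduction. The present theorem covers every ψ over every finite domain, and its hardness results are many-one reductions with a linear gap. The dividing condition is algebraic; we do not give a procedure for testing it.

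## 1. Introduction

We study how hard it is to do better than a fixed guarantee in the maximum ψ-satisfiability problem. The input is a sequence of constraints built from the relations in ψ, and an assignment is measured by the number of constraints it satisfies.

Let $\tau_\psi$ be the largest fraction of the clauses that is satisfiable in every ψ-formula. The averaging algorithm MAXMEAN* of [Lieberherr (1982)] reaches this fraction. It even reaches maxmean(S), the best mean over the assignments with prescribed numbers of zeros and ones.

In [Lieberherr/Vavasis (1983), Theorem 3.1 and Corollary 3.3] two questions are shown to be NP-complete under Turing reductions: whether the all-zero assignment $J_{ALL\,0}$ can be improved, and whether maxmean(S) can be exceeded. Both results assume that ψ is Boolean and closed under renaming, and that its maximization problem is NP-equivalent. Closure under renaming cannot just be dropped. For MAX CUT the optimum is hard to compute, but improving on $J_{ALL\,0}$ is trivial.

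Later work has settled several neighbouring questions.

* Exact optimization is classified over all finite domains in [Thapper/Živný (2016)]. There the target value is part of the input. As MAX CUT shows, this does not determine the complexity at a prescribed target.
* Hard gaps at satisfiable instances are obtained in [Jonsson/Krokhin/Kuivinen (2009)].
* Approximability is determined, up to an arbitrarily small constant fraction of the clauses, in [Raghavendra (2008)]. This assumes the Unique Games Conjecture, of which a proof is announced in [OpenAI (2026)]. Such an error does not allow one to tell whether a given assignment is optimal. We use neither result.
* Exceeding the mean of a uniformly random Boolean assignment by $k$ is fixed-parameter tractable [Alon et al. (2011), Kim/Williams (2011)]. This concerns one particular choice of quotas.

We prove a dichotomy for all ψ and all rational quotas. The main new case is a quota that can be met in every formula, such as the value of $J_{ALL\,0}$ or the fraction $\tau_\psi$ itself. No formula then falls short of its quota, so the usual padding argument, which shifts one target value to another, is unavailable.

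Several ingredients come from earlier work. The use of Farkas' lemma to show that optimal solutions of a linear program are closed under certain operations follows [Thapper/Živný (2017)]. The passage from near-unanimity operations to global consistency is due to [Baker/Pixley (1975)] and [Jeavons/Cohen/Cooper (1998)]. The absence of such operations is shown to cause hardness of approximation, for languages with equality and constants, in [Dalmau/Krokhin/Manokaran (2018)]. Our reduction adapts the set cover construction of [Lund/Yannakakis (1994)].

Section 2 states the theorem and Section 3 draws its consequences. Sections 4 to 6 contain the proof.

## 2. Generalized Satisfiability with Quotas

In this section we fix the notation, state the main theorem, and list the results that we quote.

Let $D=\{0,\ldots,c-1\}$ with $c\ge2$. Let $\psi=\{R_1,\ldots,R_m\}$ be a finite family of relations over $D$, with ranks between 1 and $r$. We identify a relation with its 0/1 indicator function. A *clause* applies some $R_i$ to distinct variables, and a *ψ-formula* $S$ is a finite sequence of clauses. Repeated variables can be modelled by adding to ψ the relations obtained by identifying arguments.

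We write $|S|$ for the number of clauses and $\mathrm{opt}(S)$ for the largest number that one assignment satisfies. The *count vector* of an assignment records how often each value occurs. Let $\mathrm{mean}_k(S)$ be the mean number of satisfied clauses over the assignments with count vector $k$, and put
$$\mathrm{maxmean}(S)=\max_k \mathrm{mean}_k(S),\qquad \tau_\psi=\inf_{|S|>0}\frac{\mathrm{opt}(S)}{|S|}.$$

A *quota* is a vector $\theta\in\mathbb Q^m$. A clause with relation $R_i$ has quota $\theta_i$, and $\theta(S)$ is the sum of the quotas of the clauses of $S$. Throughout, $D$, ψ and θ are fixed.

A *pseudo-assignment* of level $K\ge r$ on a variable set $V$ is a family $y$ of probability distributions $y_A$ on $D^A$, for $A\subseteq V$ with $|A|\le K$, which agree under taking marginals. The *level-$K$ linear program* of [Sherali/Adams (1990)] maximizes, over all such $y$, the sum of the probabilities that the clauses are satisfied. It has polynomial size for fixed $K$.

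The dividing line is a near-unanimity condition (NU) on the pair $(\psi,\theta)$, defined in Section 4.3.

**Theorem 2.1**

Let ψ be a finite family of relations over a finite domain and let θ be a rational quota.

1. If (NU) holds, there is a constant $K$ such that, for every ψ-formula $S$, we have $\mathrm{opt}(S)>\theta(S)$ if and only if the level-$K$ linear program has value greater than $\theta(S)$. An assignment satisfying more than $\theta(S)$ clauses is found in polynomial time whenever one exists.

2. If (NU) fails, there are $\varepsilon>0$ and a polynomial-time map from 3SAT instances to nonempty ψ-formulas $S$ such that
   * satisfiable instances give $\mathrm{opt}(S)\ge\theta(S)+\varepsilon|S|$,
   * unsatisfiable instances give $\mathrm{opt}(S)\le\theta(S)$,
   * in both cases $\mathrm{maxmean}(S)\le\theta(S)$.

Besides Farkas' lemma and polynomial-time linear programming, we use three known facts.

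**Fact A** (Dickson's lemma). Every subset of $\mathbb N^s$ has finitely many minimal elements in the componentwise order.

**Fact B** [Church/Ellenberg/Farb (2015), Theorem 1.3]. An FI-module over $\mathbb Q$ is a functor from finite sets and injections to rational vector spaces. It is finitely generated if the images of finitely many elements under injections span all its spaces. Every submodule of a finitely generated FI-module over $\mathbb Q$ is finitely generated.

A *projection game* with $q$ labels is a bipartite multigraph with a nonempty edge set $E$ and a map $\varphi:[q]\to[q]$ on each edge. A labelling of the vertices satisfies an edge if its map sends the left label to the right label.

**Fact C** [Arora/Safra (1998), Arora et al. (1998), Raz (1998)]. For every $\gamma>0$ there are an integer $q(\gamma)$ and a polynomial reduction from 3SAT to projection games with $q(\gamma)$ labels with the following property. Satisfiable instances give games in which some labelling satisfies all edges. Unsatisfiable instances give games in which no labelling satisfies more than $\gamma|E|$ edges.

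## 3. Absolute P-optimality

This section applies Theorem 2.1 to the questions of [Lieberherr/Vavasis (1983)]. In their terminology a bound is *absolute P-optimal* if it can be reached in polynomial time while deciding whether it can be exceeded is NP-complete. The bound maxmean(S) is reached over any fixed domain by the method of conditional expectations, since there are only polynomially many count vectors.

### 3.1 Constant assignments

**Corollary 3.1**

For every finite ψ over a finite domain, one of the following holds.

a) A polynomial algorithm decides whether $J_{ALL\,0}$ is optimal, and finds a better assignment if it is not.

b) For some $\varepsilon>0$ it is NP-hard, under many-one reductions, to distinguish formulas for which $J_{ALL\,0}$ is optimal from formulas in which it can be improved by $\varepsilon|S|$ clauses. This holds even for formulas in which $J_{ALL\,0}$ satisfies exactly maxmean(S) clauses. In particular maxmean is absolute P-optimal.

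*Proof.* Take $\theta_i=R_i(0,\ldots,0)$. Then $\theta(S)$ is the value of $J_{ALL\,0}$, and $\theta(S)\le\mathrm{maxmean}(S)$ for every $S$. Apply Theorem 2.1. ∎

Call ψ *closed under renaming* if it is closed under adding a constant modulo $c$ to any one argument of a relation.

**Corollary 3.2**

If ψ is closed under renaming and maximum ψ-satisfiability has no polynomial algorithm, then b) holds.

*Proof.* Renaming turns any given assignment into $J_{ALL\,0}$. Under a), at most $|S|$ improvements would therefore produce an optimum. ∎

Thus, unless P = NP, both hardness results of Lieberherr and Vavasis hold with many-one reductions and a linear gap.

Let $\mathrm{coin}(S)$ be the largest expected number of satisfied clauses when all variables are drawn independently from one distribution on $D$. For this bound we also get a full classification.

**Corollary 3.3**

If (NU) holds for each of the $c$ quotas $\theta_i=R_i(a,\ldots,a)$, $a\in D$, then $\mathrm{opt}(S)>\mathrm{coin}(S)$ is decidable in polynomial time. Otherwise this question is NP-complete, and for some $\varepsilon>0$ it is NP-hard to distinguish $\mathrm{opt}(S)=\mathrm{coin}(S)$ from $\mathrm{opt}(S)\ge\mathrm{coin}(S)+\varepsilon|S|$.

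*Proof.* If a product distribution attains $\mathrm{opt}(S)$, every assignment in its support is optimal. Hence $\mathrm{opt}(S)=\mathrm{coin}(S)$ exactly when some constant assignment is optimal. This gives the algorithm and membership in NP. For hardness, note that $\mathrm{coin}(S)$ lies between the value of any constant assignment and maxmean(S), and use part 2 of Theorem 2.1. ∎

### 3.2 The threshold $\tau_\psi$

Let $A_\tau$ be the set of ψ-formulas with $\mathrm{opt}(S)>\tau|S|$.

**Corollary 3.4**

Assume P ≠ NP. The set of rational τ for which $A_\tau$ is not in P is one of
$$\emptyset,\qquad (\tau_\psi,1)\cap\mathbb Q,\qquad [\tau_\psi,1)\cap\mathbb Q .$$
A rational τ, including $\tau_\psi$ when it is rational, belongs to this set exactly when (NU) fails for the quota $(\tau,\ldots,\tau)$. For each such τ there is $\varepsilon>0$ for which it is NP-hard to distinguish $\mathrm{opt}(S)\le\tau|S|$ from $\mathrm{opt}(S)\ge(\tau+\varepsilon)|S|$.

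*Proof.* The last two assertions are Theorem 2.1. The set $A_\tau$ is trivial for $\tau<\tau_\psi$ and for $\tau\ge1$. If $\mathrm{opt}(S)$ is computable in polynomial time, every $A_\tau$ is in P.

Otherwise some relation is nonempty. Let $\tau_\psi<\tau<1$; we use the standard padding argument. The surplus $\mathrm{opt}(S)-\tau|S|$ is additive over disjoint unions and takes both signs. So there are fixed formulas with surplus $L$ and $-L$, for some rational $L>0$. Choose a positive integer $a$ such that $a(\tau n-j+\frac12)/L$ is an integer for all integers $n,j$.

Given $S$ and $0\le j\le|S|$, take $a$ copies of $S$ and add copies of the fixed formulas to obtain surplus $a(\mathrm{opt}(S)-j+\frac12)$. The result lies in $A_\tau$ exactly when $\mathrm{opt}(S)\ge j$. Hence $A_\tau$ is not in P. ∎

Both behaviours at $\tau_\psi$ occur. For MAX CUT, $\tau_\psi=\frac12$ and every nonempty formula exceeds it.

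For a hard example, start from a Boolean family $\psi_0$ of type b) and pass to the domain $\{0,1,2\}$. Add the tuple $(2,\ldots,2)$ to each relation that lacks $(0,\ldots,0)$. Include also $E_0=\{0,1\}^2$ and $E_2=\{(2,2)\}$. Each relation now contains exactly one of these two constant tuples, and $E_0(x,y)$ and $E_2(x,y)$ exclude each other. So $\tau_\psi=\frac12$.

Given a $\psi_0$-formula, add $E_0$- or $E_2$-clauses until $J_{ALL\,0}$ satisfies exactly half of the resulting $\ell$ clauses. Then add $\ell$ copies of both $E_0(x,y)$ and $E_2(x,y)$ for each pair of variables. An assignment that uses the value 2 satisfies at most half of all clauses. A Boolean assignment satisfies more than half exactly when it improves on $J_{ALL\,0}$ in the original formula. Hence $A_{1/2}$ is NP-complete.

## 4. Operations and Frames

In this section we study the formulas whose quota cannot be exceeded, and we define (NU).

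The *term* of a clause $R_i(x_1,\ldots,x_{r_i})$ is the function $R_i(x_1,\ldots,x_{r_i})-\theta_i$. An *expression* is a finite combination of terms with nonnegative rational coefficients. It is *nonpositive* if all its values are at most 0. The expression of a formula is the sum of its terms, and our problem is whether it takes a positive value.

For a pseudo-assignment $y$, let $y(G)$ be the termwise expectation of an expression $G$. It depends only on $G$ as a function, and does so linearly. Indeed, the products $\prod_{v\in A}[x_v=a_v]$ with $|A|\le K$ and all $a_v\ne0$ form a basis for the sums of functions of at most $K$ variables, and $y$ assigns an expectation to each of them. An assignment $x$ gives a pseudo-assignment $\delta_x$.

### 4.1 Operations

Let $V$ be a finite set of *sorts*. An expression is *sorted* if each variable has a sort in $V$ and the variables of each clause have distinct sorts. Identifying variables of the same sort leaves a sorted expression sorted, and it preserves nonpositivity.

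An *$n$-ary operation* is a family $f=(f_v)_{v\in V}$ of maps $f_v:D^n\to D$. It acts on $n$ assignments by applying $f_v$ at each variable of sort $v$. We also regard $f$ as an assignment to the variable set $V\times D^n$, in which $(v,z)$ has sort $v$ and value $f_v(z)$. The projections are denoted $\mathrm{pr}_1,\ldots,\mathrm{pr}_n$.

Let $F_n=F_n(V)$ be the set of common zeros of all nonpositive sorted expressions on $V\times D^n$ that vanish at the $n$ projections. For each operation outside $F_n$, choose one such expression that is negative there, and add them up. This gives a nonpositive sorted expression $I_n$ whose zero set is exactly $F_n$.

**Lemma 4.1**

a) The zero set of any nonpositive sorted expression is closed under $F_n$. The sets $F_n$ contain the projections and are together closed under composition.

b) Membership in $F_1(V)$ is invariant under permutations of $V$ and is decidable in time polynomial in $|V|$.

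*Proof.* a) Let $x^1,\ldots,x^n$ be zeros of a nonpositive sorted expression $P$. Replace each variable $p$ of sort $v$ by $(v,(x^1_p,\ldots,x^n_p))$. The new expression is sorted and nonpositive, and it vanishes at the projections. So it vanishes at every $f\in F_n$, which says that $P(f(x^1,\ldots,x^n))=0$. Applying this to $P=I_{n'}$ gives closure under composition.

b) The definition is symmetric in the sorts. So membership of $e$ depends only on the vector that counts, for each map $\sigma:D\to D$, the sorts with $e_v=\sigma$.

If $V'\subseteq V$, members of $F_1(V)$ restrict to members of $F_1(V')$, because an expression on $V'\times D$ is also one on $V\times D$. The vectors of non-members therefore form an upward closed set. By Fact A, membership is tested by comparison with a fixed finite list. ∎

Next we regard the variables of an expression as sorts, with one sort for each variable. For a pseudo-assignment $y$ and an $n$-ary operation $f$, let $f(y)_A$ be the distribution of $f(s^1,\ldots,s^n)$, where the $s^i$ are independent samples from $y_A$. Then $f(y)$ is again a pseudo-assignment.

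**Lemma 4.2**

Let $Z$ be an expression on $V$ with $y(Z)\le0$ for all pseudo-assignments of level $K$. If $y(Z)=0$ and $f\in F_n(V)$, then $f(y)(Z)=0$.

*Proof.* We claim that there are numbers $\lambda\ge0$ and $\omega_{f'}\ge0$, indexed by all $n$-ary operations $f'$, such that every sorted term $g$ on $V\times D^n$ satisfies
$$g(f)+\sum_{f'}\omega_{f'}\,g(f')\ \ge\ \lambda\sum_{i=1}^n g(\mathrm{pr}_i).\tag{1}$$
If not, Farkas' lemma gives a sorted expression $P$ with $P(f')\le0$ for all $f'$, with $\sum_iP(\mathrm{pr}_i)\ge0$, and with $P(f)<0$. Such a $P$ vanishes at the projections, which contradicts $f\in F_n$.

Take a term of $Z$ with variable set $A$, and independent samples $s^1,\ldots,s^n$ from $y_A$. Apply (1) to this term with each $v$ replaced by $(v,(s^1_v,\ldots,s^n_v))$. Taking expectations and summing with the coefficients of $Z$ gives
$$f(y)(Z)+\sum_{f'}\omega_{f'}\,f'(y)(Z)\ \ge\ \lambda n\,y(Z)=0.$$
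Every summand on the left is at most 0, so the first one is 0. ∎

### 4.2 Small generators

A *copy* of an expression in $V$ is obtained by mapping its variable set injectively into $V$.

**Lemma 4.3**

There are a constant $K_0\ge r$ and finitely many nonpositive expressions, called *generators*, each on at most $K_0$ variables, with the following property. For every finite $V$, every nonpositive expression on $V$ is, as a function, a rational linear combination of copies of generators in $V$.

*Proof.* The spans of all terms on $V$ form an FI-module, generated by one term for each relation. The spans of the nonpositive expressions on $V$ form a submodule, which is finitely generated by Fact B. Each of its finitely many generating elements is a linear combination of finitely many nonpositive expressions. Take these as the generators. ∎

Let $N$ be minus the sum of all copies of generators in $V$. Then $N\ge0$, and $-N$ is an expression of polynomial size. A pseudo-assignment $y$ of level at least $K_0$ gives every copy a value at most 0. Hence $y(N)\ge0$, and
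$$y(N)=0\quad\Longrightarrow\quad y(P)=0\ \text{ for every nonpositive expression } P \text{ on } V.\tag{2}$$
Moreover, $y(N)>0$ exactly when some copy, with variable set $U$, is negative at a tuple $s$ in the support of $y_U$. We call such a pair $(U,s)$ a *witness* for $y$.

### 4.3 The condition (NU)

For a family $C=(C_v)_{v\in V}$ of nonempty subsets of $D$, put $\hat C=\{(v,b):b\in C_v\}\subseteq V\times D$. An assignment or operation *has values in $C$* if its values at sort $v$ lie in $C_v$.

A *frame* $(V,U,C,H)$ consists of such a family, a set $U\subseteq V$, and a sorted expression $H$ on $\hat C$, subject to two conditions.

**(F1)** If $e\in F_1$ and $H(e)>0$, then some $e'\in F_1$ with values in $C$ makes $e'e$ the identity on $\hat C$.

**(F2)** If $e\in F_1$ is the identity on $C_u$ for every $u\in U$, then $H(e)>0$.

With $q(\gamma)$ from Fact C, define
$$n_0=1,\qquad \Lambda_l=c\,n_l,\qquad q_l=q\!\left(\frac1{128\Lambda_l^2}\right),\qquad n_{l+1}=2q_ln_l,\qquad d=n_{c-1}.$$
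The number $d\ge2$ depends only on the size of the domain.

**Condition (NU).** For every frame $(V,U,C,H)$, all distinct $v_1,\ldots,v_d\in V\setminus U$ and all $a_i\in C_{v_i}$, there is an $f\in F_d(V)$ with values in $C$ such that
$$f_v(b,\ldots,b)=b\qquad\text{for all }(v,b)\in\hat C,\tag{3}$$
$$f_{v_i}(a_i,\ldots,a_i,b,a_i,\ldots,a_i)=a_i\qquad\text{for all } i \text{ and all } b\in C_{v_i},\tag{4}$$
where $b$ stands in place $i$ in (4).

## 5. Efficient Improvement by Linear Programming

In this section we prove part 1 of Theorem 2.1. Assume (NU) and put $K=K_0+d$. All pseudo-assignments have level $K$.

Let $G$ be the expression of the input formula and $V$ its variable set. If $y(G)\le0$ for all $y$, then $G$ is nonpositive. So assume that $y(G)>0$ for some $y$. It suffices to find in polynomial time an assignment $x$ with $G(x)>0$.

### 5.1 Averaging with look-ahead

For every count vector, and every compatible assignment to at most $r$ variables, compute the conditional mean of $G$. This takes polynomial time, term by term. If one of these means is positive, the method of conditional expectations finds $x$. Otherwise we use the next lemma.

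**Lemma 5.1**

If none of these conditional means is positive, then $y(N)=0$ implies $y(G)=0$.

*Proof.* Average $G$ over all permutations of $V$. The resulting expression $\bar G$ has as its value at $x$ the mean of $G$ over the assignments with the count vector of $x$. So $\bar G$ is nonpositive.

Let $N(x)=0$. By (2), $\bar G(x)=0$. Consider the uniform distribution on the assignments with the count vector of $x$. For any set of at most $r$ variables, the conditional means of $G$ are at most 0 and average to 0, so they all vanish. Thus $G$ is orthogonal to each of its terms. It follows that $G^2$ has mean 0, and so $G(x)=0$.

Consequently $G-t'N$ is a nonpositive expression for large $t'$. Apply (2) to it. ∎

Let $t$ be the largest ratio $y(G)/y(N)$ over the vertices of the polytope of pseudo-assignments that have $y(N)>0$. By Lemma 5.1 and our assumption, $t$ exists and is positive, and
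$$Z=G-tN$$
is an expression with $y(Z)\le0$ for all $y$. Put $Y=\{y:y(Z)=0\}$.

We obtain $t$, and a rational $y\in Y$ with $y(N)>0$, from one linear program: maximize $y(G)$ subject to $y(N)=1$ over the nonnegative multiples of pseudo-assignments, and normalize.

### 5.2 Construction of a frame

Let $B_v$ be the support of $y_{\{v\}}$. Call $e\in F_1(V)$ *reversible* if $e'e$ is the identity on $\hat B$ for some $e'\in F_1(V)$.

**Lemma 5.2**

In polynomial time one can find $y\in Y$ with $y(N)>0$ such that every $e\in F_1$ with $e(y)(N)>0$ is reversible.

*Proof.* As long as there is an irreversible $e\in F_1$ with $e(y)(N)>0$, replace $y$ by $e(y)$. By Lemma 4.2 we stay in $Y$. The new probabilities are sums of old ones, so their common denominator does not grow.

We first bound the number of steps. Let $o(B)$ be the number of distinct restrictions to $\hat B$ of members of $F_1$. A step replaces $B_v$ by $B'_v=e_v(B_v)$. The map $e'|_{\hat B'}\mapsto e'e|_{\hat B}$ is injective and misses the identity, so $o(B')<o(B)$. By symmetry, $o(B)$ depends only on how often each subset of $D$ occurs among the $B_v$. Hence there are at most $(|V|+1)^{2^c}$ steps.

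It remains to carry out one step. The *table* of $e$ counts the variables $v$ with each possible pair $(B_v,e_v)$. There are polynomially many tables. Membership in $F_1$ and reversibility depend only on the table. Membership is tested by Lemma 4.1 b). Reversibility is tested by running through the analogous tables of triples $(B_v,e_v,e'_v)$.

A witness for $e(y)$ depends on at most $K_0$ of the maps $e_v$. So it suffices to try every set of at most $K_0$ variables, every choice of $e$ on that set, and one completion for each compatible table. ∎

Fix $y$ as in Lemma 5.2 and a witness $(U,s)$ for it. Among the members of $F_1$ that are the identity on $\hat B$, choose ρ with $\sum_v|\rho_v(D)|$ minimal. This too is done by running through the tables. Put $C_v=\rho_v(D)$, so that $B_v\subseteq C_v$.

Define $H$ as follows. For each term $g(v_1,\ldots,v_j)$ of $G$ and each tuple $b$ in the support of $y$ on its variables, take the term $g((v_1,b_1),\ldots,(v_j,b_j))$. Its coefficient is the coefficient in $G$ times the probability of $b$. Then $H$ is a sorted expression on $\hat C$. By Lemma 4.2,
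$$H(e)=e(y)(G)=t\cdot e(y)(N)\qquad\text{for all } e\in F_1.\tag{5}$$

**Lemma 5.3**

$(V,U,C,H)$ is a frame.

*Proof.* If $e\in F_1$ is the identity on $C_u$ for all $u\in U$, then $(U,s)$ is a witness for $e(y)$. So (5) gives (F2).

Now let $e\in F_1$ and $H(e)>0$. By (5) and Lemma 5.2 there is $e_1\in F_1$ such that $e_2=e_1e$ is the identity on $\hat B$. The operation $\rho e_2\rho$ is also the identity on $\hat B$, and it has values in $C$. By minimality its image at each sort $v$ is all of $C_v$. Thus $\rho e_2$ permutes each $C_v$, and $(\rho e_2)^{c!}$ is the identity on $\hat C$. The operation $e'=(\rho e_2)^{c!-1}\rho e_1$ satisfies (F1). ∎

### 5.3 Rounding

Let $Y_C$ be the set of $y'\in Y$ for which each $y'_{\{v\}}$ is supported in $C_v$. It contains $y$. For $|A|\le K$, let $T_A$ be the union of the supports of $y'_A$ over $y'\in Y_C$. These sets are computed with one linear program per tuple.

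By convexity, a single $y^*\in Y_C$ has the supports $T_A$. Hence $T_A$ projects onto $T_{A'}$ for $A'\subseteq A$. If $f\in F_d$ has values in $C$, then $f(y^*)\in Y_C$ by Lemma 4.2, so every $T_A$ is closed under $f$.

Call an assignment $x$ to a set $W\supseteq U$ *consistent* if $x|_A\in T_A$ for all $A\subseteq W$ with $|A|\le K$. The assignment $s$ to $U$ is consistent.

**Lemma 5.4**

A consistent assignment $x$ to $W$ extends consistently to any further variable $w$.

*Proof.* We show by induction on $|X|$, for $X\subseteq W\setminus U$, that $x|_{U\cup X}$ has a consistent extension to $w$. If $|X|<d$, then $|U\cup X\cup\{w\}|\le K$, and the projection property gives the extension.

Otherwise choose distinct $v_1,\ldots,v_d\in X$. By induction, for each $i$ some value $\beta_i$ at $w$ consistently extends the restriction of $x$ to $U\cup(X\setminus\{v_i\})$. Take $f$ from (NU) with $a_i=x_{v_i}$, and put $\beta=f_w(\beta_1,\ldots,\beta_d)$.

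Let $A\subseteq U\cup X\cup\{w\}$ with $w\in A$ and $|A|\le K$. The restriction of $(x,\beta_i)$ to $A\setminus\{v_i\}$ extends to a tuple $s^i\in T_A$. Consider the tuple $f(s^1,\ldots,s^d)\in T_A$.

* At $w$ its value is β.
* At a variable $v_i\in A$, all arguments except possibly the $i$-th equal $a_i$. By (4) the value is $a_i=x_{v_i}$.
* At any other $v\in A$, all arguments equal $x_v$. By (3) the value is $x_v$.

Thus $(x,\beta)|_A\in T_A$, as required. ∎

The algorithm starts from $s$ and extends it one variable at a time, trying all values and checking consistency. This takes polynomial time and yields a consistent $x$ on $V$.

By consistency, $y^*+\eta(y^*-\delta_x)$ is a pseudo-assignment for small $\eta>0$. Its value on $Z$ is $-\eta Z(x)$, so $Z(x)\ge0$. Since $x$ extends $s$, we have $N(x)>0$. Therefore
$$G(x)\ge tN(x)>0 .$$
This proves part 1 of Theorem 2.1. ∎

## 6. Limitations of Efficient Improvement

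In this section we prove part 2 of Theorem 2.1. Fix a frame $(V,U,C,H)$, sorts $v_1,\ldots,v_d$ and values $a_1,\ldots,a_d$ for which (NU) fails. All of these are constants of the reduction.

By (F2), $h=H(\mathrm{id})$ is positive. By (F1), some $\rho\in F_1$ has values in $C$ and is the identity on $\hat C$.

Our expressions are sorted over $V$ and contain one distinguished copy of the variable set $V\times D$, called the *switch*. An assignment is *normal* if it has values in $C$ and gives each switch variable $(v,b)\in\hat C$ the value $b$.

### 6.1 The switch

The first lemma allows us to consider normal assignments only. In it, $H$ and $I_1$ are placed on the switch.

**Lemma 6.1**

Let $P$ be a nonpositive sorted expression and let $\lambda\ge0$. Suppose that $P\le-\lambda h$ at every normal assignment. Let $M\ge0$ satisfy $\lambda H(e)+MI_1(e)\le0$ for all $e\notin F_1$. Then $P+\lambda H+MI_1$ is nonpositive.

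*Proof.* Only assignments whose restriction $e$ to the switch satisfies $e\in F_1$ and $H(e)>0$ need attention. Let $\lambda^*\ge0$ be the minimum of $-P/H$ over these assignments, attained at $x^*$. We must show that $\lambda^*\ge\lambda$.

For large $M^*$ the sorted expression $P+\lambda^*H+M^*I_1$ is nonpositive, and it vanishes at $x^*$. Take $e'$ from (F1) for the restriction of $x^*$ to the switch. By Lemma 4.1 a), the expression also vanishes at $e'(x^*)$. This assignment is normal, and its restriction to the switch lies in $F_1$. Hence
$$-\lambda^*h=P(e'(x^*))\le-\lambda h .\qquad∎$$

### 6.2 Two gadgets

**The pin gadget.** Let $x$ be a variable of sort $v_i$. Take a copy of $I_1$ and replace its variable $(v_i,a_i)$ by $x$. Identify its other variables in $\hat C$ with the corresponding switch variables. Its remaining variables are private to this copy.

For $b\in C_{v_i}$, let $-u_i(b)$ be the largest value of the gadget over normal assignments with $x=b$. The operation ρ shows that $u_i(a_i)=0$.

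For $b\ne a_i$ we have $u_i(b)>0$. Otherwise some $e\in F_1$ would be the identity on $\hat C$ except that $e_{v_i}(a_i)=b$. Since $v_i\notin U$, (F2) and (F1) would make $e_{v_i}$ injective on $C_{v_i}$. But $e_{v_i}(b)=b$ as well.

Number the elements of $C_{v_i}$ from 0 in order of nondecreasing $u_i$, and call these numbers *grades*. The element of grade 0 is $a_i$.

**The test gadget.** A *coordinate* is a pair $\xi=(i,b)$ with $b\in C_{v_i}\setminus\{a_i\}$. It names the variable
$$z_\xi=(v_i,(a_i,\ldots,a_i,b,a_i,\ldots,a_i))$$
of $I_d$, with $b$ in place $i$. These variables are distinct, and none has the form $(v,(b,\ldots,b))$.

Let Ω be the set of tuples $(f(z_\xi))_\xi$, where $f$ ranges over the members of $F_d$ that have values in $C$ and satisfy (3). Let α be the tuple with $\alpha_{(i,b)}=a_i$. The failure of (NU) says that $\alpha\notin\Omega$.

A test gadget is a copy of $I_d$ in which $(v,(b,\ldots,b))$ is identified with the switch variable $(v,b)$, for all $(v,b)\in\hat C$. The $z_\xi$ are its inputs, and its other variables are private. Under a normal assignment the gadget is negative if the input tuple is not in Ω. If the input tuple is in Ω, the private variables can be given values in $C$ that make the gadget 0.

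Say that a tuple *lives on* $A\subseteq[d]$ if it agrees with α at all coordinates $(i,b)$ with $i\notin A$. The *height* of $A$ is the least μ such that some tuple of Ω lives on $A$ and has all grades at most μ.

**Lemma 6.2**

There are $l\in\{0,\ldots,c-2\}$, an integer $\mu\ge1$, and $2q_l$ disjoint subsets of $[d]$ of size $n_l$, each of height at most μ, whose union has height at least μ.

*Proof.* Consider the statement that every subset of size $n_l$ has height at most $c-1-l$. It holds for $l=0$, since $\rho\circ\mathrm{pr}_i$ gives a tuple of Ω living on $\{i\}$. It fails for $l=c-1$, since $\alpha\notin\Omega$.

Choose $l$ such that it holds for $l$ and fails for $l+1$, and put $\mu=c-1-l$. Some set of size $n_{l+1}=2q_ln_l$ has height at least μ. Split it into $2q_l$ equal parts. ∎

Write $q=q_l$ and $\Lambda=\Lambda_l$. Call the subsets $A_1,\ldots,A_q$ and $A'_1,\ldots,A'_q$. A coordinate $(i,b)$ *belongs to* the subset that contains $i$, so at most Λ coordinates belong to each subset. For each subset fix a tuple of Ω that lives on it and has all grades at most μ.

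For $|C_{v_i}|\ge2$, divide the pin gadget of sort $v_i$ by the value of $u_i$ at the element of grade $\min(\mu,|C_{v_i}|-1)$. Values of grade at most μ then cost at most 1, and values of grade at least μ cost at least 1. Scale the test gadget so that its negative values are at most $-8\Lambda$.

### 6.3 The reduction

Take a projection game with $q$ labels from Fact C, for $\gamma=1/(128\Lambda^2)$.

A left vertex $p$ gets a variable $x_{p,\xi}$ for every coordinate ξ that belongs to one of $A_1,\ldots,A_q$. A right vertex $p'$ gets a variable $x_{p',\xi}$ for every ξ that belongs to one of $A'_1,\ldots,A'_q$. For $\xi=(i,b)$ these variables have sort $v_i$.

For each edge $(p,p')$, with map φ, we take the following gadgets.

1. One pin gadget for each variable of $p$ and of $p'$.
2. One test gadget for each $Q\subseteq[q]$. Its input $z_\xi$, for $\xi=(i,b)$, is
   * $x_{p,\xi}$, if ξ belongs to some $A_j$ with $\varphi(j)\notin Q$,
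   * $x_{p',\xi}$, if ξ belongs to some $A'_j$ with $j\in Q$,
   * the switch variable $(v_i,a_i)$ otherwise.

Let $P$ be the sum of all these gadgets. It is a nonpositive sorted expression.

**Lemma 6.3**

If some labelling satisfies all edges, then some normal assignment equal to ρ on the switch has $P\ge-2\Lambda|E|$. If no labelling satisfies more than $\gamma|E|$ edges, then every normal assignment has $P\le-4\Lambda|E|$.

*Proof.* Take a labelling that satisfies all edges. At a left vertex with label $j$, set the variables belonging to $A_j$ according to the tuple fixed for $A_j$, and set the others according to α. Treat right vertices in the same way, using $A'_j$.

An edge with labels $j$ and $\varphi(j)$ feeds exactly one of these two tuples into each of its tests: the left one if $\varphi(j)\notin Q$, and the right one otherwise. So all tests can be made 0. The pin gadgets of the edge cost at most $2\Lambda$. This proves the first assertion.

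Now take any normal assignment. For a left vertex $p$, let $L(p)$ be the set of labels $j$ such that some variable of $p$ belonging to $A_j$ has grade at least μ. Define $L(p')$ likewise, using $A'_j$. Call an edge *cheap* if its gadgets sum to more than $-8\Lambda$. For a cheap edge $(p,p')$ the pin gadgets give
$$|L(p)|+|L(p')|<8\Lambda .$$

We claim that $\varphi(L(p))$ meets $L(p')$ for such an edge. If not, consider the test with $Q=\varphi(L(p))$. Its input tuple has all grades below μ and lives on the union of the $2q$ subsets. By Lemma 6.2 it is not in Ω. This test alone then contributes at most $-8\Lambda$, a contradiction.

Label each vertex independently with a uniformly random member of its list, or arbitrarily if the list is empty. Each cheap edge is satisfied with probability at least $1/(64\Lambda^2)=2\gamma$. Under the hypothesis of the second assertion, at most half of the edges are therefore cheap. The others contribute at most $-8\Lambda$ each. ∎

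Choose a rational constant $M_0\ge0$ with $(4\Lambda/h)H(e)+M_0I_1(e)\le0$ for all $e\notin F_1$, and put
$$G=P+|E|\left(\frac{4\Lambda}{h}H+M_0I_1\right).$$
In the first case of Lemma 6.3, $G$ takes a value of at least $2\Lambda|E|$. In the second case, $G$ is nonpositive by Lemma 6.1.

Multiply $G$ by a constant common denominator and repeat each clause according to its coefficient. This gives a nonempty ψ-formula $S$. Every edge contributes the same gadgets, up to the names of the variables. So $S$ has exactly $b_i|E|$ clauses with relation $R_i$, for constants $b_i$ that do not depend on the game. In particular $|S|$ is a constant multiple of $|E|$, and the two assertions about $\mathrm{opt}(S)$ follow.

It remains to bound maxmean(S). Let $S_0$ be the formula produced from one fixed unsatisfiable instance, and let ν be its number of variables. Replace $S$ by ν disjoint copies of itself. This preserves both assertions about $\mathrm{opt}(S)$, and $S$ now has at least ν variables.

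Place $S_0$ on some of these variables. For a fixed count vector $k$, the mean of a term depends only on its index $i$. The formulas $S$ and $S_0$ use the indices in the same proportions. Hence $\mathrm{mean}_k(S)-\theta(S)$ is a positive multiple of the corresponding mean of the expression of $S_0$. That expression is nonpositive, so $\mathrm{maxmean}(S)\le\theta(S)$. This proves part 2 of Theorem 2.1. ∎

## Conclusion

For every finite ψ and every rational quota, exceeding the quota is either solvable in polynomial time by linear programming or NP-hard with a linear gap. Over all finite domains, this classifies the problems of improving on a constant assignment, of improving on the best biased coin, and of exceeding a rational threshold, including $\tau_\psi$ when it is rational.

Two questions remain open here. First, (NU) ranges over infinitely many frames, and our use of Facts A and B is not effective. We prove that the algorithm exists for each tractable pair $(\psi,\theta)$, but we do not compute it from the pair. Second, for the bound maxmean we give sufficient conditions for absolute P-optimality, and we do not know whether they are necessary.
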